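# A Short Proof of Uniform Inference at a Reflexive Stability Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the uniform projection theorem of Rodríguez Domínguez (2026), which provides confidence bounds for a spectral stability margin estimated from dependent data. Exact matrix identities reduce the estimator and its plug-in covariance to the second moments of the observations. One bound on sample autocovariances then yields both covariance consistency and, through Stein's identity, the Gaussian limit. Davydov's covariance inequality is the only result on dependent variables used without proof. The theorem retains its original mixing, moment, kernel, and bandwidth conditions, and the guarantees on wrong declarations and capacity follow on the same event.

**Keywords:** uniform inference; projection; HAC estimation; Stein's method; cross-impact; capacity control

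**JEL classification:** C12; C13; C32; G11

## 1. Introduction

Conditional risk, cross-impact, and risk-bearing capacity determine a feedback matrix whose spectrum separates two market regimes. The margin between these regimes is not differentiable where eigenvalues collide. Rodríguez Domínguez (2026), cited below as RD, therefore takes the range of the margin over a Wald confidence region for the three inputs. The main result of that paper, its Theorem 4, states that this range has asymptotic coverage at least $1-\alpha$, uniformly over a class of mixing laws.

The projection step is a set inclusion. The work lies in proving uniform validity of the Wald region, which is studentized by a heteroskedasticity and autocorrelation consistent (HAC) estimator computed from estimated scores. RD treats linearization, normal approximation, covariance estimation, and score estimation as four separate problems.

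Here two of these problems disappear and the other two share one estimate. The estimation error and the estimated scores are exact linear images of centered second moments, under matrices that do not depend on the observation index. There is thus no remainder or score error to bound. Each sample autocovariance of those moments has error of order $T^{-1/2}$, uniformly in the lag and the law. Summing over lags with kernel weights proves HAC consistency. Summing with unit weights controls the main error term in Stein's proof of the central limit theorem.

Section 2 relates the argument to earlier work. Section 3 states the model and results, and Section 4 concludes. Appendices A–C contain the complete proof. Appendix D covers additional instruments and initialized samples.

## 2. Related literature and positioning

Projection of a joint confidence region is classical (Scheffé, 1953; Dufour, 1997). Establishing uniformity along subsequences of laws is also standard, and Andrews, Cheng and Guggenberger (2020) give a general treatment. The model, the procedure, and the results of Section 3 are due to RD. The contribution here is the proof.

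The closest antecedent of the probabilistic step is Bolthausen (1982), who avoids blocking by the method of Stein (1972). The decomposition in Lemma B.2 is Bolthausen's, and the differential equation for the characteristic function follows Tikhomirov (1980). One term in that decomposition is the error of a rectangular-window variance estimator. A proof for a HAC-studentized statistic must control such errors anyway, so normality needs no second fourth-moment calculation.

General HAC consistency theorems are given by Newey and West (1987), Andrews (1991), and de Jong and Davidson (2000). Bounding the estimator one lag at a time is familiar from this literature, and variance calculations for sample autocovariances go back to Bartlett (1946). The algebraic step is in the spirit of the deterministic Gram-matrix analysis of least squares by Kuchibhotla et al. (2019). Applying HAC estimation to raw moments and transforming afterwards is also established practice (Ledoit and Wolf, 2008).

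An alternative route would combine a HAC theorem with a triangular-array limit theorem, such as Theorem 6.1 of Neumann and Paparoditis (2008). That route leaves the two main steps inside separate cited proofs. Among recent results, Barendse and Cheng (2026) prove uniform HAC consistency for Sharpe-ratio inference, and Jirak and Wu (2026) obtain Berry–Esseen bounds for studentized sums under functional dependence. None of these results is used below.

Table 1 compares the argument with that of RD, the only earlier proof of this theorem known to us.

*Table 1. Ingredients of the two proofs.*

| Step | RD, Lemmas 1 and 4(a) | Present proof |
|---|---|---|
| Estimation error | Expansions with uniform remainder bounds | Exact identity |
| Estimated scores | Comparison with true scores at every retained lag | Exact identity |
| Covariance consistency | Specialization of published HAC bounds | Lemma B.1, summed over lags |
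| Gaussian limit | Blocks and gaps, Berbee coupling, a block-moment inequality, Bentkus's theorem | Lemma B.1, inserted in Stein's identity |
| Uniformity | Approximation over convex sets and their enlargements | Subsequences of two bounded matrices |

## 3. Model, inference, and capacity decisions

### 3.1 Margin and primitive estimates

Let $Q\succ0$ and $K$ be the $p\times p$ risk and cross-impact matrices, and let $c>0$ be capacity. The parameter $\vartheta=(\operatorname{vech}(Q)',\operatorname{vec}(K)',c)'$ has dimension $d_\vartheta$, and its stability margin is

$$
m(\vartheta)=m(Q,K,c)=\tfrac12+\min_{\lambda\in\operatorname{spec}(cQ^{-1}K)}\operatorname{Re}\lambda . \tag{3.1}
$$

An observation $O_t$ determines the long-horizon price change $R_t$, the temporary price change $Y_t$, the flow $X_t$, and the instrument $W_t$, all in $\mathbb R^p$. It also determines a scalar capacity measurement $B_t$ and controls $g_t=g(Z_t)$, where $Z_t$ is a state variable. All dimensions are fixed. A tilde denotes the residual from population linear projection on $g_t$. The identifying moments are

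$$
Q=E\widetilde R_t\widetilde R_t',\qquad
E\varepsilon_t\widetilde W_t'=0\ \text{ for }\ \varepsilon_t=\widetilde Y_t-K\widetilde X_t,\qquad
c=EB_t . \tag{3.2}
$$

These follow from the observation model of RD. As in that paper's proof, $\varepsilon_t$ is the structural error net of the controls. With $M_{XW}=E\widetilde X_t\widetilde W_t'$, the score and its long-run covariance are

$$
\psi_t=\begin{pmatrix}
\operatorname{vech}(\widetilde R_t\widetilde R_t'-Q)\\
\operatorname{vec}(\varepsilon_t\widetilde W_t'M_{XW}^{-1})\\
B_t-c\end{pmatrix},
\qquad
\Sigma=\sum_{j\in\mathbb Z}E\psi_t\psi_{t-j}' . \tag{3.3}
$$

The estimator $\widehat\vartheta$ and the plug-in scores $\widehat\psi_t$ are obtained by replacing expectations with sample means in (3.2) and in $\psi_t$, including inside the projections. For any vectors $z_1,\dots,z_T$ with mean $\bar z$, put

$$
\Gamma_j[z]=\frac1T\sum_{t:\,1\le t,\,t-j\le T}z_tz_{t-j}',
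\qquad
\operatorname{HAC}[z]=\sum_{|j|\le b_T}k\Big(\frac{j}{b_T+1}\Big)\Gamma_j[z-\bar z]. \tag{3.4}
$$

The covariance estimator is $\widehat\Sigma=\operatorname{HAC}[\widehat\psi]$.

Let $\mathcal P$ be a class of laws satisfying the following conditions with common constants. They are conditions A1–A6 of RD, with the clauses that the proof does not need omitted.

- **A1.** $\{O_t\}$ is strictly stationary, with absolute-regularity coefficients $\beta(h)\le C_\beta\rho_\beta^h$, where $0<\rho_\beta<1$.
- **A2.** $E\|(R_t,Y_t,X_t,W_t,g_t,B_t)\|^{8+\delta}$ is bounded for some $\delta>0$, and $\lambda_{\min}(Eg_tg_t')$ is bounded away from zero.
- **A3.** The moments (3.2) hold.
- **A4.** $\sigma_{\min}(M_{XW})$ is bounded away from zero.
- **A5.** $\vartheta(P)$ belongs to a fixed compact set $\Theta$ on which $Q\succ0$ and $c>0$.
- **A6.** $\lambda_{\min}(\Sigma)$ is bounded away from zero. The fixed kernel $k$ is symmetric and Lipschitz, with $k(0)=1$. The deterministic bandwidth satisfies $b_T\to\infty$ and $b_T=o(T^{1/2})$.

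Write $\mathcal W_T(\vartheta)=T(\widehat\vartheta-\vartheta)'\widehat\Sigma^{-1}(\widehat\vartheta-\vartheta)$. Set $\mathcal W_T=+\infty$ if the estimator is undefined or $\widehat\Sigma$ is not positive definite.

**Theorem 1 (uniform Wald limit).** Under A1–A6, for every real $w$,

$$
\sup_{P\in\mathcal P}\Big|P\{\mathcal W_T(\vartheta(P))\le w\}-F_{\chi^2_{d_\vartheta}}(w)\Big|\longrightarrow0 . \tag{3.5}
$$

Appendix C deduces this from the lemmas of Appendices A and B. As in RD, weak instruments and growing dimension lie outside the class.

### 3.2 Projected inference

Fix $\alpha\in(0,1)$, let $q$ be the $1-\alpha$ quantile of $\chi^2_{d_\vartheta}$, and define

$$
\mathcal C_T=\{\vartheta\in\Theta:\mathcal W_T(\vartheta)\le q\},\qquad
L_T=\inf_{\mathcal C_T}m,\qquad U_T=\sup_{\mathcal C_T}m . \tag{3.6}
$$

When estimation fails or the region is empty, any reporting convention may be used, including those of RD.

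**Theorem 2 (uniform projection and certification; RD, Theorem 4).** Under A1–A6, for any subclasses $\mathcal P_T\subseteq\mathcal P$,

$$
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_T}P\{m(\vartheta(P))\in[L_T,U_T]\}\ge1-\alpha . \tag{3.7}
$$

The same bound holds for any computed interval $[\underline L_T,\overline U_T]$ with $\underline L_T\le L_T$ and $\overline U_T\ge U_T$ almost surely.

There is no condition on the spectrum. Simple roots, conjugate pairs, semisimple ties, and defective matrices are all covered.

### 3.3 Regime and capacity decisions

The procedure declares a positive margin when $\underline L_T>0$, declares a negative margin when $\overline U_T<0$, and otherwise abstains. For the capacity decision, let

$$
d(Q,K)=\max\Big\{0,-\min_{\lambda\in\operatorname{spec}(Q^{-1}K)}\operatorname{Re}\lambda\Big\},
$$

and suppose that $\overline U_{d,T}\ge\sup_{\mathcal C_T}d$. Given a buffer $\eta\in(0,1)$, an overshoot allowance $\rho\ge0$, and a finite desired capacity $a_{\rm des}\ge0$, the plan is

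$$
a_{\rm plan}=\min\Big\{a_{\rm des},\frac{1-\eta}{2(1+\rho)\overline U_{d,T}}\Big\}, \tag{3.8}
$$

where division by zero gives $+\infty$.

**Corollary 3 (wrong declarations and certified capacity).** Assume A1–A6 and the outward bounds above, and let realized capacity satisfy $0\le a_{\rm act}\le(1+\rho)a_{\rm plan}$. With probability at least $1-\alpha-o(1)$, uniformly over $\mathcal P$, no false declaration is made and $m(Q(P),K(P),a_{\rm act})\ge\eta/2$.

This recovers the error bound in Corollary 5 of RD and the guarantee in its Theorem 6. Its use for a future action presumes that $Q$ and $K$ do not change in the meantime.

## 4. Conclusion

Uniform validity of the projected interval follows from exact algebra and a single autocovariance bound. The algebra removes the effect of estimating the scores, and the bound supplies both the covariance limit and the Gaussian limit. The construction of outward numerical bounds, which the theorem takes as a hypothesis, and the counterexamples of RD to delta-method inference are separate matters and have not been revisited.

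## Appendix A. Exact reduction to second moments

Stack the data and center their products:

$$
\xi_t=(1,R_t',Y_t',X_t',W_t',g_t',B_t)',\qquad G=E\xi_t\xi_t',\qquad x_t=\operatorname{vec}(\xi_t\xi_t'-G).
$$

Let $e$ be the selection matrix with $g_t=e'\xi_t$, and put

$$
D=I-Ge(e'Ge)^{-1}e',\qquad M=DGD' .
$$

Then $D\xi_t=\widetilde\xi_t$. With subscripts denoting blocks, (3.2) reads

$$
Q=M_{RR},\qquad K=M_{YW}M_{XW}^{-1},\qquad c=G_{B1}. \tag{A.1}
$$

The quantities $\widehat D,\widehat M,\widehat Q,\widehat K,\widehat c$ are the same functions of $\widehat G=T^{-1}\sum_t\xi_t\xi_t'$.

Let $J(D_1,D_2,K,\Lambda)$ be the matrix of the linear map

$$
\operatorname{vec}H\longmapsto
\begin{pmatrix}
\operatorname{vech}H^*_{RR}\\
\operatorname{vec}\{(H^*_{YW}-KH^*_{XW})\Lambda\}\\
H_{B1}\end{pmatrix},
\qquad H^*=D_1HD_2' . \tag{A.2}
$$

Its entries are polynomials in the four arguments. Define

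$$
J_0=J(D,D,K,M_{XW}^{-1}),\quad
J_1=J(\widehat D,D,K,\widehat M_{XW}^{-1}),\quad
J_2=J(\widehat D,\widehat D,\widehat K,\widehat M_{XW}^{-1}).
$$

### Lemma A.1: three identities

Whenever the sample inverses exist,

$$
\psi_t=J_0x_t,\qquad \widehat\vartheta-\vartheta=J_1\bar x,\qquad \widehat\psi_t=J_2(x_t-\bar x). \tag{A.3}
$$

**Proof.** The first identity follows from $D(\xi_t\xi_t'-G)D'=\widetilde\xi_t\widetilde\xi_t'-M$ and (A.1). The third is the first applied to the empirical distribution.

For the second, $DGe=0$ gives $M=DG=GD'$ and $e'M=0$. Likewise $\widehat M=\widehat D\widehat G$ and $\widehat Me=0$. Hence

$$
\widehat D(\widehat G-G)D'=\widehat MD'-\widehat DM=\widehat M-M .
$$

The three blocks of $J_1\bar x$ are therefore $\operatorname{vech}(\widehat Q-Q)$, the vectorization of $(\widehat M_{YW}-K\widehat M_{XW})\widehat M_{XW}^{-1}=\widehat K-K$, and $\widehat c-c$. $\square$

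## Appendix B. Autocovariances and the Gaussian limit

Constants in this appendix, including those in $O(\cdot)$, do not depend on $P$, $T$, or any time index or lag. By A2, $x_t$ is centered and uniformly bounded in $L^r$, where $r=4+\delta/2$.

The following inequality is due to Davydov (1968); see also Doukhan (1994, Section 1.2). If real variables $U$ and $V$ are measurable with respect to $\sigma(O_s:s\le t)$ and $\sigma(O_s:s\ge t+h)$, respectively, with $h\ge1$, and if $a,b>1$ satisfy $1/a+1/b<1$, then

$$
|\operatorname{Cov}(U,V)|\le12\,\beta(h)^{1-1/a-1/b}\|U\|_a\|V\|_b .
$$

It is usually stated with the strong-mixing coefficient, which is at most $\beta(h)$.

Put $\gamma=\rho_\beta^{1-4/r}<1$. Suppose that $U$ and $V$ are products with at most four factors between them, each uniformly bounded in $L^r$. Davydov's and Hölder's inequalities then give

$$
|\operatorname{Cov}(U,V)|\le C\gamma^h,\qquad h\ge0 . \tag{B.1}
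$$

The case $h=0$ uses Hölder's inequality alone. For complex variables, set $\operatorname{Cov}(U,V)=EUV-EU\,EV$ and separate real and imaginary parts.

Let $\Gamma_j=Ex_tx_{t-j}'$, $\Omega=\sum_j\Gamma_j$, and $\widehat\Omega=\operatorname{HAC}[x]$. By (B.1),

$$
\|\Gamma_j\|\le C\gamma^{|j|},\qquad \|\Omega\|\le C,\qquad E\|\bar x\|^2\le C/T . \tag{B.2}
$$

The matrix $\Omega=\lim_T T\operatorname{Var}(\bar x)$ is positive semidefinite and is never inverted.

### Lemma B.1: a bound uniform in the lag

For all $|j|<T$,

$$
E\|\Gamma_j[x]-\Gamma_j\|\le CT^{-1/2}. \tag{B.3}
$$

**Proof.** By transposition assume $j\ge0$. Fix two coordinates $a,b$, and let $z_t=x_t^ax_{t+j}^b$. If $h>j$, (B.1) gives $|\operatorname{Cov}(z_0,z_h)|\le C\gamma^{h-j}$. If $0\le h\le j$, then $Ex_0^a=0$ gives

$$
\operatorname{Cov}(z_0,z_h)=\operatorname{Cov}(x_0^a,\;x_h^ax_j^bx_{h+j}^b)-(Ez_0)^2=O(\gamma^h+\gamma^{2j})=O(\gamma^h).
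$$

Thus $\sum_{h\ge0}|\operatorname{Cov}(z_0,z_h)|\le C$, and the entry $T^{-1}\sum_{t=1}^{T-j}z_t$ of $\Gamma_j[x]$ has variance at most $C/T$. Its bias has modulus $(j/T)|Ez_0|\le Cj\gamma^j/T\le C/T$. $\square$

### Lemma B.2: covariance consistency and normality

For all sufficiently large $T$ and each fixed vector $u$,

$$
E\|\widehat\Omega-\Omega\|\le C\Big(\frac{b_T}{\sqrt T}+\frac1{b_T}\Big),
\qquad
\Big|Ee^{i\sqrt T\,u'\bar x}-e^{-u'\Omega u/2}\Big|\le C_uT^{-1/6}. \tag{B.4}
$$

**Proof.** *Covariance.* Write $|z|_T^2=T^{-1}\sum_t\|z_t\|^2$. By Cauchy–Schwarz,

$$
\|\Gamma_j[z+v]-\Gamma_j[z]\|\le2|z|_T|v|_T+|v|_T^2 . \tag{B.5}
$$

Taking $z=x$ and $v_t=-\bar x$, and using (B.2), shows that (B.3) also holds for $\Gamma_j[x-\bar x]$. The $2b_T+1$ retained lags therefore contribute an expected error of at most $Cb_T/\sqrt T$. The weight of any lag $j$, whether retained or omitted, differs from one by at most $C|j|/b_T$. The remaining bias is thus at most $Cb_T^{-1}\sum_j|j|\gamma^{|j|}\le C/b_T$.

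*Normality.* Constants may now depend on $u$. Let $n=\lfloor T^{1/6}\rfloor$ and $\sigma^2=u'\Omega u$. With all indices in $\{1,\dots,T\}$, put

$$
y_t=\frac{u'x_t}{\sqrt T},\qquad S=\sum_ty_t,\qquad N_t=\sum_{s:\,|s-t|\le n}y_s,\qquad f(\tau)=Ee^{i\tau S}.
$$

For $0\le\tau\le1$ we have $|e^{-i\tau N_t}-1+i\tau N_t|\le N_t^2/2$. Multiplying by $y_te^{i\tau S}$ and summing gives

$$
Se^{i\tau S}=i\tau e^{i\tau S}\sum_ty_tN_t+\sum_ty_te^{i\tau(S-N_t)}+\zeta,
\qquad |\zeta|\le\tfrac12\sum_t|y_t|N_t^2 . \tag{B.6}
$$

Consider the three terms on the right. First, $\sum_ty_tN_t=\sum_{|j|\le n}u'\Gamma_j[x]u$, so Lemma B.1 and (B.2) give

$$
E\Big|\sum_ty_tN_t-\sigma^2\Big|\le C(nT^{-1/2}+\gamma^n).
$$

Second, $e^{i\tau(S-N_t)}=F^-F^+$, where the two factors have modulus one and depend on times before $t-n$ and after $t+n$, respectively. Since $Ey_t=0$, (B.1) gives

$$
E(F^-y_tF^+)=\operatorname{Cov}(F^-,y_tF^+)+EF^-\operatorname{Cov}(y_t,F^+)=O(T^{-1/2}\gamma^n).
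$$

The second sum in (B.6) thus has expectation $O(\sqrt T\gamma^n)$. Third, Hölder's inequality gives

$$
E|\zeta|\le T(2n+1)^2E|y_1|^3\le Cn^2T^{-1/2}.
$$

All three errors are $O(T^{-1/6})$. Since $f'(\tau)=iE(Se^{i\tau S})$, taking expectations in (B.6) yields $f'(\tau)+\tau\sigma^2f(\tau)=O(T^{-1/6})$, uniformly on $[0,1]$. As $f(0)=1$,

$$
f(1)-e^{-\sigma^2/2}=\int_0^1e^{-(1-\tau^2)\sigma^2/2}\{f'(\tau)+\tau\sigma^2f(\tau)\}\,d\tau=O(T^{-1/6}).\qquad\square
$$

## Appendix C. Uniform projection and decision guarantees

### Proof of Theorem 1

If (3.5) fails, there are laws $P_T\in\mathcal P$, along a subsequence, for which the difference in (3.5) stays away from zero. The matrices $G(P_T)$ and $\Omega(P_T)$ are bounded, so we may assume that they converge to $G_\infty$ and $\Omega_\infty$. Under $P_T$, Lemma B.2 and Lévy's continuity theorem give

$$
\sqrt T\,\bar x\Rightarrow N(0,\Omega_\infty),\qquad
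\widehat\Omega\overset{P}{\to}\Omega_\infty,\qquad
\widehat G\overset{P}{\to}G_\infty . \tag{C.1}
$$

By A2 and A4, both $e'Ge$ and $M_{XW}$ are invertible at $G=G_\infty$. Hence $D$, $K$, and $M_{XW}^{-1}$ are continuous functions of $G$ near that point. It follows that the estimator exists with probability tending to one, and that $J_0,J_1,J_2$ converge in probability to the same constant matrix $J_\infty$.

Put $\Sigma_\infty=J_\infty\Omega_\infty J_\infty'$. The matrix $J_2$ is random but does not depend on $t$, so it factors out of the sums in (3.4). Lemma A.1 therefore gives

$$
\Sigma(P_T)=J_0\Omega J_0'\to\Sigma_\infty,\qquad
\widehat\Sigma=J_2\widehat\Omega J_2'\overset{P}{\to}\Sigma_\infty,\qquad
\sqrt T(\widehat\vartheta-\vartheta)=J_1\sqrt T\,\bar x\Rightarrow N(0,\Sigma_\infty).
$$

The first limit and A6 show that $\Sigma_\infty\succ0$. By Slutsky's theorem, $\mathcal W_T(\vartheta(P_T))\Rightarrow\chi^2_{d_\vartheta}$. This law has a continuous distribution function, which contradicts the choice of $P_T$. $\square$

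### Proof of Theorem 2 and Corollary 3

By Theorem 1, the probability of $\{\mathcal W_T(\vartheta(P))\le q\}$ tends to $1-\alpha$ uniformly over $\mathcal P$. On this event estimation has not failed, and $\vartheta(P)\in\mathcal C_T$ by A5. Hence

$$
\underline L_T\le L_T\le m(\vartheta(P))\le U_T\le\overline U_T .
$$

This proves Theorem 2 and excludes a false declaration. On the same event the true $(Q,K)$ satisfies $d(Q,K)\le\overline U_{d,T}$, so

$$
m(Q,K,a_{\rm act})\ge\tfrac12-a_{\rm act}\,d(Q,K)\ge\tfrac12-(1+\rho)a_{\rm plan}\overline U_{d,T}\ge\tfrac\eta2 .\qquad\square
$$

## Appendix D. Variants of the sampling design

RD mentions two variants of the baseline design. The same proof covers both.

### Additional instruments

Suppose that $W_t$ has more than $p$ coordinates, and put $\Delta=M_{XW}'\otimes I_p$, which has full column rank by A4. Let the GMM weight $\widehat\Xi$ be uniformly consistent for a symmetric matrix $\Xi(P)$ with eigenvalues in a fixed compact subset of $(0,\infty)$. Set $\Lambda=(\Delta'\Xi\Delta)^{-1}\Delta'\Xi$, with sample analogue $\widehat\Lambda$. The estimator is $\operatorname{vec}\widehat K=\widehat\Lambda\operatorname{vec}\widehat M_{YW}$, and its score is $\Lambda\operatorname{vec}(\varepsilon_t\widetilde W_t')$. Since $\widehat\Lambda\widehat\Delta=I$,

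$$
\operatorname{vec}(\widehat K-K)=\widehat\Lambda\operatorname{vec}(\widehat M_{YW}-K\widehat M_{XW}).
$$

Replace the middle block of (A.2) by $\Lambda\operatorname{vec}(H^*_{YW}-KH^*_{XW})$, and use $\Lambda,\widehat\Lambda,\widehat\Lambda$ as the last arguments of $J_0,J_1,J_2$. Lemma A.1 then holds as before. Appendix C applies along a further subsequence on which $\Xi(P_T)$ converges.

### Initialized samples

Suppose that the observed vectors $\xi_t^\circ$ are coupled to stationary ones, with $E\|\xi_t^\circ-\xi_t\|\le C\rho_0^t$ for some $\rho_0\in(0,1)$, uniformly in $P$ and $T$. The coupling of $O_t$ in RD implies this when $g$ is Lipschitz, as it is in that paper's design.

The sequence $x$ is now replaced by $x+v$, where

$$
\|v_t\|\le\|\xi_t^\circ-\xi_t\|\,(\|\xi_t^\circ\|+\|\xi_t\|).
$$

Cauchy–Schwarz gives $E\|v_t\|^{1/2}\le C\rho_0^{t/2}$, so $\sum_t\|v_t\|\le(\sum_t\|v_t\|^{1/2})^2=O_P(1)$ uniformly. Hence $\sqrt T\,\bar v=o_P(1)$ and $|v-\bar v|_T=O_P(T^{-1/2})$. By (B.5), $\widehat\Omega$ changes by $O_P(b_T/\sqrt T)=o_P(1)$. Thus (C.1) persists. The last two identities in (A.3) hold for any sample, so the rest of the proof is unchanged.

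Some condition on $g$ is necessary if only $O_t$ is coupled. Let $p=1$, and let $Z_t,W_t,\nu_t,\varepsilon_t,B_t-1$ be independent standard normal variables, independent over time. Set $R_t=Z_t+\nu_t$, $X_t=W_t$, and $Y_t=X_t+\varepsilon_t$. Take $g(z)=z$ for irrational $z$ and $g(z)=1$ otherwise. Then $\vartheta=(1,1,1)$ and $m=3/2$. Rounding $Z_t$ to a multiple of $2^{-t}$, with the other observations unchanged, is a geometric coupling. It makes every control equal to one, so $\widehat\vartheta\to(2,1,1)$ in probability. If $\Theta$ contains both points in its interior, the projected interval shrinks to $1$ and its coverage tends to zero.

## References

Andrews, D. W. K. (1991). "Heteroskedasticity and Autocorrelation Consistent Covariance Matrix Estimation." *Econometrica* 59, 817–858.

Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020). "Generic Results for Establishing the Asymptotic Size of Confidence Sets and Tests." *Journal of Econometrics* 218, 496–531.

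Barendse, S., and M. Cheng (2026). "Sharpe Ratio Inference after Machine Learning." arXiv:2611.29747.

Bartlett, M. S. (1946). "On the Theoretical Specification and Sampling Properties of Autocorrelated Time-Series." *Supplement to the Journal of the Royal Statistical Society* 8, 27–41.

Bolthausen, E. (1982). "On the Central Limit Theorem for Stationary Mixing Random Fields." *Annals of Probability* 10, 1047–1050.

Davydov, Yu. A. (1968). "Convergence of Distributions Generated by Stationary Stochastic Processes." *Theory of Probability and Its Applications* 13, 691–696.

de Jong, R. M., and J. Davidson (2000). "Consistency of Kernel Estimators of Heteroscedastic and Autocorrelated Covariance Matrices." *Econometrica* 68, 407–424.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Lecture Notes in Statistics 85. Springer.

Dufour, J.-M. (1997). "Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models." *Econometrica* 65, 1365–1388.

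Jirak, M., and W. B. Wu (2026). "Uniform and Nonuniform Berry–Esseen Bounds for Studentized Sums and U-Statistics under Weak Dependence." arXiv:2612.09246.

Kuchibhotla, A. K., L. D. Brown, A. Buja, and J. Cai (2019). "All of Linear Regression." arXiv:1910.06386.

Ledoit, O., and M. Wolf (2008). "Robust Performance Hypothesis Testing with the Sharpe Ratio." *Journal of Empirical Finance* 15, 850–859.

Neumann, M. H., and E. Paparoditis (2008). "Goodness-of-Fit Tests for Markovian Time Series Models: Central Limit Theory and Bootstrap Approximations." *Bernoulli* 14, 14–46.

Newey, W. K., and K. D. West (1987). "A Simple, Positive Semi-Definite, Heteroskedasticity and Autocorrelation Consistent Covariance Matrix." *Econometrica* 55, 703–708.

Rodríguez Domínguez, A. (2026). "Uniform Inference and Certified Capacity at a Reflexive Stability Boundary." arXiv:2609.02535.

Scheffé, H. (1953). "A Method for Judging All Contrasts in the Analysis of Variance." *Biometrika* 40, 87–104.

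Stein, C. (1972). "A Bound for the Error in the Normal Approximation to the Distribution of a Sum of Dependent Random Variables." *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 2, 583–602.

Tikhomirov, A. N. (1980). "On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables." *Theory of Probability and Its Applications* 25, 790–809.
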